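\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\KL}{KL}

\title{Convex Mixed Regression with Two Components:\\
A Short Proof of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Yi and Caramanis showed that nuclear norm programs estimate a mixture of
two linear regressions at the minimax rate, up to logarithmic factors, under
both adversarial and stochastic noise. We give a short proof of their upper and
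lower bounds, for the same estimators, from textbook inequalities. The main
device is to treat the noise as one more covariate, so that the estimation error
acts on each component through a single symmetric quadratic form. The argument
also removes the Gaussian design assumption from the stochastic upper bound and,
when $\log n\le p\le n/\log^2n$, the logarithmic factors.
\end{abstract}

\section{Introduction}

In mixed linear regression with two components, each of $n$ responses is a noisy
linear measurement of $\beta_1^*\in\R^p$ or of $\beta_2^*\in\R^p$, and we are not
told which. Chen, Yi and Caramanis~\cite{CYC} fit the product of the two
residuals, which is an affine function of a rank-two matrix and a vector. Their
main result is that the resulting convex programs need only $O(p)$ samples and
attain the minimax error up to logarithmic factors. It consists of four upper
bounds and two lower bounds.

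The proof in~\cite{CYC} uses twelve lemmas. It pairs the samples, establishes two
restricted isometry properties by covering low-rank matrices, and cuts the error
into blocks of singular values. Four noise terms are then bounded separately.
The stochastic lower bound takes three hypercube packings and a Taylor expansion
with two cases.

\paragraph{Contributions.}
We prove all six theorems without these steps.
\begin{itemize}
\item We encode the error in two symmetric $(p+1)\times(p+1)$ matrices, whose
last row and column act on the noise. One curvature bound then serves both noise
models.
\item In this encoding the four noise terms merge into one weighted sample
covariance matrix per component. A single concentration lemma controls it, along
with every other random matrix in the proof.
\item An exact identity carries the error from these matrices to the regressors,
with no eigenvector perturbation theory.
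\item One mixed partial derivative bounds the divergence between symmetric
Gaussian mixtures. One packing of a ball then gives all three phases of the
lower bound.
\end{itemize}

\section{Related Work and Contributions}

The estimators and the rates are due to~\cite{CYC}, as are the three-step plan of
the upper bounds and the two-point argument for Theorem~\ref{thm:5}. Our numbering
and comparisons refer to the arXiv text; an extended journal version
is~\cite{CYC2}. We know of no proof of the upper bounds by other authors. Kwon, Ho
and Caramanis~\cite{KHC} obtain the same stochastic rates, up to logarithms, for
the EM algorithm with Gaussian data and $\beta_2^*=-\beta_1^*$. Hand and
Joshi~\cite{HJ} analyze a different convex program without noise.

Our curvature bound is proved by the small-ball method of Koltchinskii and
Mendelson~\cite{KM,Men}. It was applied to quadratic measurements by
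Tropp~\cite{Tro} and by Kueng, Rauhut and Terstiege~\cite{KRT}. The closest
version to ours is that of Krahmer and St\"oger~\cite{KS}, who also combine the
Paley--Zygmund and Hanson--Wright inequalities; see~\cite{HL} for heavy tails
and~\cite{HLN} for its use with multiplier bounds. We claim no novelty for this
method, and we write out the case we need. Those papers have no unpenalized
vector unknown multiplied by the noisy response, which is the source of the
second isometry property and the extra noise terms in~\cite{CYC}. Our encoding
is what absorbs it.

The nuclear norm inequality in Lemma~\ref{lem:geom}(b) is
standard~\cite{RFP,NRWY}. The product $\|u-v\|\|u+v\|$ in Lemma~\ref{lem:round}
is a familiar error measure in phase retrieval~\cite{EM}. Divergence bounds
related to Lemma~\ref{lem:kl} appear in~\cite{ASW,CYC,WZ}.

\section{Main Results}

Theorems 1--6 below imply the theorems with the same numbers in~\cite{CYC}.

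\subsection{Problem Set Up}

Fix a hidden partition of $\{1,\dots,n\}$ into sets $\I_1,\I_2$ of sizes
$n_1,n_2$. The data are
\[
y_i=\ip{x_i}{\beta_b^*}+e_i,\qquad i\in\I_b,\quad b=1,2.
\]
The matrix $X$ with rows $x_i^\top$ has i.i.d.\ entries with mean $0$, variance
$1$, bounded sub-Gaussian norm and fourth moment $\mu>1$. In the upper bounds we
assume $n_1\asymp n_2$. The distance between two pairs of regressors is
\[
\rho(\theta,\theta')=\min\big\{\|\beta_1-\beta_1'\|+\|\beta_2-\beta_2'\|,\
\|\beta_1-\beta_2'\|+\|\beta_2-\beta_1'\|\big\}.
\]
It obeys the triangle inequality, because swapping the two regressors is an
isometry of the norm $\|\beta_1\|+\|\beta_2\|$. We write
$\theta^*=(\beta_1^*,\beta_2^*)$.

For a symmetric $K\in\R^{p\times p}$ and $g\in\R^p$, let
\[
r_i(K,g)=x_i^\top Kx_i-2y_i\ip{x_i}{g}+y_i^2 .
\]
The programs of~\cite{CYC} use these residuals to estimate
\[
K^*=\tfrac12(\beta_1^*\beta_2^{*\top}+\beta_2^*\beta_1^{*\top}),\qquad
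g^*=\tfrac12(\beta_1^*+\beta_2^*).
\]

\paragraph{Algorithm 1 (from~\cite{CYC}).}
Given $(\hat K,\hat g)$, let $\ell$ be the largest eigenvalue of
$\hat J=\hat g\hat g^\top-\hat K$ and $v$ a corresponding unit eigenvector. Put
$\hat d=\sqrt{\max\{\ell,0\}}\,v$ and return
$\hat\theta=(\hat g+\hat d,\hat g-\hat d)$.

\begin{remark}
Symmetry of $K$ is implicit in~\cite{CYC}, and it is needed: the matrix
$\beta_1^*\beta_2^{*\top}$ has the same residuals and nuclear norm as $K^*$. If
either program below is solved over all matrices, the symmetric part of a
minimizer is again a minimizer, and the theorems apply to it.
\end{remark}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$,
$\|\cdot\|_*$ for the Frobenius and nuclear norms. Let $s_i=1$ on $\I_1$ and
$s_i=-1$ on $\I_2$. Put
\[
\delta=\beta_1^*-\beta_2^*,\qquad \gamma=\|\beta_1^*\|+\|\beta_2^*\|,\qquad
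\alpha=\frac{\|\delta\|^2}{\|\beta_1^*\|^2+\|\beta_2^*\|^2},
\]
so that $\alpha\le2$ and $\sqrt\alpha\,\gamma\le\sqrt2\,\|\delta\|$. The positive
constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from
line to line. They depend only on $\mu$, the sub-Gaussian bounds, the bounds on
$n_1/n_2$ and, in Theorems~\ref{thm:3} and~\ref{thm:4}, on $\alpha_0$. In a
hypothesis, $C$ is sufficiently large.

\subsection{Arbitrary Noise}

Here the vector $e$ may depend on $X$ and $\theta^*$ in any way. The program is
\begin{equation}\label{eq:P1}
\min_{K,g}\ \|K\|_*\quad\text{subject to}\quad\sum_{i=1}^n|r_i(K,g)|\le\eta .
\end{equation}

\begin{theorem}[Arbitrary noise]\label{thm:1}
Let $\alpha>0$, $n\ge Cp/\alpha$, $\eta\ge C\sqrt n\,\|e\|\|\delta\|$ and
$\|e\|\le c_1\sqrt{\alpha n}\,\gamma$, where $c_1>0$ is a sufficiently small
constant. With probability at least $1-Ce^{-cn}$, every minimizer
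of~\eqref{eq:P1} satisfies
\[
\|\hat K-K^*\|_F+\gamma\|\hat g-g^*\|\lesssim\frac{\eta}{\sqrt\alpha\,n}.
\]
\end{theorem}

\begin{theorem}[Regressors, arbitrary noise]\label{thm:2}
Under the same hypotheses and on the same event, Algorithm 1 gives
$\rho(\hat\theta,\theta^*)\lesssim\eta/(n\|\delta\|)$. In particular, if
$\eta\asymp\sqrt n\,\|e\|\|\delta\|$, then
\[
\rho(\hat\theta,\theta^*)\lesssim\|e\|/\sqrt n .
\]
\end{theorem}

\paragraph{Discussion of Assumptions.}
The hypotheses are those of~\cite{CYC}, whose version of the last bound has an
extra factor $1/\sqrt\alpha$. Taking $e=0$ and $\eta=0$ gives exact recovery.

\subsection{Stochastic Noise and Consistency}

Now let $e_i=\sigma\zeta_i$, where the $\zeta_i$ are i.i.d., independent of $X$,
with mean $0$, variance $1$ and bounded sub-Gaussian norm. For $\lambda>0$ the
program is
\begin{equation}\label{eq:P2}
\min_{K,g}\ \sum_{i=1}^n\big(r_i(K,g)-\sigma^2\big)^2+\lambda\|K\|_* .
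\end{equation}
With $q=p+10\log n$, define
\[
\tau_n=\frac{\sqrt{nq}+q\log n+|n_1-n_2|}{n},\qquad
R(\gamma,\tau)=\sigma\tau+\min\Big\{\frac{\sigma^2\tau}{\gamma},\ \sigma\sqrt\tau\Big\}.
\]

\begin{theorem}[Stochastic noise]\label{thm:3}
Let $\alpha\ge\alpha_0>0$, $n\ge Cp$ and
$\lambda\ge C\sigma(\gamma+\sigma)n\tau_n$. With probability at least
$1-Cn^{-10}$, every minimizer of~\eqref{eq:P2} satisfies
\[
\|\hat K-K^*\|_F+(\gamma+\sigma)\|\hat g-g^*\|\lesssim\lambda/n .
\]
\end{theorem}

\begin{theorem}[Regressors, stochastic noise]\label{thm:4}
If in addition $\lambda\lesssim\sigma(\gamma+\sigma)n\tau$, then on the same event
Algorithm 1 gives $\rho(\hat\theta,\theta^*)\lesssim R(\gamma,\tau)$.
\end{theorem}

\paragraph{Discussion of Assumptions.}
Theorem 3 of~\cite{CYC} requires Gaussian $X$ and
\[
\lambda\ge C\sigma(\gamma+\sigma)\big(\sqrt{np}+|n_1-n_2|\sqrt p\big)\log^3n .
\]
This is a special case of ours, since
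$n\tau_n\lesssim\sqrt{np}\log^2n+|n_1-n_2|$. Their Theorem 4, where
$|n_1-n_2|\lesssim\sqrt{n\log n}$, follows by taking $\tau=\sqrt{p/n}\log^3n$. If
moreover $\log n\le p\le n/\log^2n$, then $\tau_n\asymp\sqrt{p/n}$, and the
smallest permitted $\lambda$ gives error $\lesssim R(\gamma,\sqrt{p/n})$.

\subsection{Minimax Lower Bounds}

For $\ug>0$ let
$\Theta(\ug)=\{(\beta_1,\beta_2):2\|\beta_1-\beta_2\|\ge\|\beta_1\|+\|\beta_2\|\ge\ug\}$.
The infima below run over all estimators based on $(X,y)$.

\begin{theorem}[Lower bound, arbitrary noise]\label{thm:5}
Let $n\ge p$ and $\ug,\epsilon>0$, and fix any labels. With probability at least
$1-n^{-10}$ over $X$,
\[
\inf_{\hat\theta}\ \sup_{\theta^*\in\Theta(\ug)}\ \sup_{\|e\|\le\epsilon}
\rho(\hat\theta,\theta^*)\ge c\,\epsilon/\sqrt n .
\]
\end{theorem}

\begin{theorem}[Lower bound, stochastic noise]\label{thm:6}
Let $n\ge p\ge4$. Suppose that the entries of $X$ are $\mathcal N(0,1)$, the $e_i$
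are $\mathcal N(0,\sigma^2)$ and the $s_i$ are uniform signs, all independent. For
every $\ug>0$,
\[
\inf_{\hat\theta}\ \sup_{\theta^*\in\Theta(\ug)}\E\,\rho(\hat\theta,\theta^*)
\ge c\,R\big(\ug,\sqrt{p/n}\big).
\]
\end{theorem}

The right side has order $\sigma\sqrt{p/n}$ for $\ug\ge\sigma$, order
$\sigma(p/n)^{1/4}$ for $\ug\lesssim\sigma(p/n)^{1/4}$, and order
$(\sigma^2/\ug)\sqrt{p/n}$ in between. These are the three phases found
in~\cite{CYC}.

\section{Proof Outline}

This section introduces the encoding and the three lemmas behind the upper
bounds. Full proofs are in the appendix.

\subsection{Notation and Preliminaries}

Set $\xi_i=(x_i,\zeta_i)\in\R^{p+1}$. For arbitrary noise, put $\sigma=0$ and let
the $\zeta_i$ be auxiliary independent uniform signs. Write a candidate solution
as $(K,g)=(K^*+H,g^*+h)$ and define the symmetric matrices
\[
Z_b=H-\beta_b^*h^\top-h\beta_b^{*\top},\qquad
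W_b=\begin{pmatrix}Z_b&-\sigma h\\-\sigma h^\top&0\end{pmatrix},\qquad b=1,2 .
\]
For $i\in\I_b$, substituting the value of $y_i$ gives
\begin{align}
r_i(K^*,g^*)&=(y_i-\ip{x_i}{\beta_1^*})(y_i-\ip{x_i}{\beta_2^*})
=e_i^2+s_ie_i\ip{x_i}{\delta},\label{eq:res}\\
\Delta_i:=r_i(K,g)-r_i(K^*,g^*)&=x_i^\top Z_bx_i-2e_i\ip{x_i}{h}.\label{eq:Delta}
\end{align}
Under stochastic noise, \eqref{eq:Delta} says that $\Delta_i=\xi_i^\top W_b\xi_i$.
We measure the error by
\[
D=\max_b\|W_b\|_F,\qquad F=\|H\|_F+(\gamma+\sigma)\|h\|,\qquad
N=\|H\|_*+(\gamma+\sigma)\|h\| .
\]
The data control $D$, the theorems concern $F$, and the noise is bounded in terms
of $N$.

\begin{lemma}[Comparison of norms]\label{lem:geom}
For all $(H,h)$:
\begin{itemize}
\item[(a)] $\|\delta\|\|h\|\le\sqrt2\,D$, \ $\sqrt\alpha\,F\le9D$, \ $D\le2F$, \
and $\|W_b\|_*\le2N$;
\item[(b)] $\|K^*\|_*-\|K^*+H\|_*\le4F-N$.
\end{itemize}
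\end{lemma}

\begin{lemma}[Weighted covariances]\label{lem:cov}
Let $\I\subseteq\{1,\dots,n\}$ and let the pairs $(a_i,\xi_i)$, $i\in\I$, be
independent, with $|a_i|\le B$ and $\E a_i^4\lesssim1$. The weight $a_i$ may depend
on $\xi_i$. Put $M=\sum_{i\in\I}a_i\xi_i\xi_i^\top$. For each $t\ge p$, with
probability at least $1-2e^{-t}$,
\[
\|M-\E M\|\lesssim\sqrt{nt}+Bt .
\]
\end{lemma}

When $n\ge p$, the choice $a_i=1$, $t=11n$ shows that with probability at least
$1-2e^{-11n}$,
\begin{equation}\label{eq:X}
\|X\|\le C\sqrt n .
\end{equation}

\begin{lemma}[Curvature]\label{lem:curv}
If $n\ge Cp/\alpha$, then with probability at least $1-2e^{-cn}$, every $(H,h)$
with $N\le8F$ satisfies
\[
\sum_b\sum_{i\in\I_b}|\xi_i^\top W_b\xi_i|\gtrsim nD .
\]
\end{lemma}

\paragraph{Standard tools.}
We use the following facts, in which $\xi$ is distributed as $\xi_i$.
\begin{itemize}
\item \emph{Sub-Gaussian variables and nets}~\cite[Chapters 2 and 4]{Ver}. For
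unit $v$ and $k\ge1$, $\E|\ip\xi v|^{2k}\le(Ck)^k$. A product $U$ of two variables
of bounded sub-Gaussian norm has $\PP(|U|>s)\le2e^{-cs}$. There is a set of at most
$9^m$ unit vectors in $\R^m$ over which $\max|v^\top Mv|\ge\|M\|/2$ for every
symmetric $M$.
\item \emph{Bernstein}~\cite[Theorem 2.10]{BLM}. If $U_1,\dots,U_m$ are independent
and $\E|U_i|^k\le k!\,VB^{k-2}/2$ for all integers $k\ge2$, then
$|\sum(U_i-\E U_i)|\le\sqrt{2mVs}+Bs$ with probability at least $1-2e^{-s}$.
\item \emph{Hanson--Wright}~\cite{RV}. For one fixed $W$ with $\|W\|_F=1$,
$\PP(|\xi^\top W\xi-\tr W|>s)\le2e^{-c\min\{s^2,s\}}$.
\item \emph{Paley--Zygmund.} $\PP(U^2\ge\frac12\E U^2)\ge(\E U^2)^2/(4\E U^4)$.
\item \emph{Symmetrization and contraction}~\cite[Section 11.3]{BLM}. For a class
of functions $f$, a $1$-Lipschitz $\phi$ with $\phi(0)=0$, and independent uniform
signs $a_i$,
\[
\E\sup_f\sum_i\big[\E\phi(f(\xi_i))-\phi(f(\xi_i))\big]
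\le2\,\E\sup_f\sum_ia_if(\xi_i).
\]
\item \emph{Bounded differences}~\cite[Theorem 6.2]{BLM}. If changing one of $m$
independent arguments changes $\Phi$ by at most $1$, then
$\PP(\Phi>\E\Phi+s)\le e^{-2s^2/m}$.
\item \emph{Fano}~\cite{Yu}. If $m$ distributions have pairwise divergences at most
$\kappa$, every test between them errs, under one of them, with probability at
least $1-(\kappa+\log2)/\log m$.
\end{itemize}

\subsection{Upper Bounds: Proof Outline}

Both programs are treated in the same three steps.
\begin{enumerate}
\item[(1)] Comparison of a minimizer with $(K^*,g^*)$ bounds the $\Delta_i$ from
above and, by Lemma~\ref{lem:geom}(b), gives $N\le8F$. Stochastic noise enters
through Lemma~\ref{lem:cov}, with the centered residuals as weights.
\item[(2)] Lemma~\ref{lem:curv} bounds the $\Delta_i$ from below in terms of $D$.
\item[(3)] The two bounds give, for \eqref{eq:P1} and \eqref{eq:P2} respectively,
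\begin{equation}\label{eq:goal}
D\lesssim\eta/n\qquad\text{and}\qquad F\lesssim\lambda/n .
\end{equation}
\end{enumerate}

\subsection{Lower Bounds: Proof Outline}

We use only pairs $(\beta,-\beta)$. An adversary can make two nearby pairs produce
identical data. Under Gaussian noise, we show that one sample contributes a
divergence of order at most
\[
\sigma^{-2}\|\beta-\beta'\|^2\min\{1,\ \sigma^{-2}\|\beta+\beta'\|^2\}.
\]
We then apply Fano's inequality in a ball of radius proportional to
$R(\ug,\sqrt{p/n})$.

\section{Conclusion}

Once the noise is counted as a covariate, the programs of~\cite{CYC} can be
analyzed like low-rank recovery from quadratic measurements. The mixture enters in
two places. The difference $Z_1-Z_2$ determines the error in $g$, which accounts
for $\alpha$. The mean effects of the noise on the two components have opposite
signs, which accounts for $|n_1-n_2|$.

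\section*{Appendix}
\appendix

\section{Proofs of Theorems \ref{thm:2} and \ref{thm:4}}

We deduce both theorems from~\eqref{eq:goal}, which is proved in
Appendices~\ref{app:1} and~\ref{app:3}. In these three appendices,
$(H,h)=(\hat K-K^*,\hat g-g^*)$.

\begin{lemma}\label{lem:round}
Algorithm 1 satisfies
$\rho(\hat\theta,\theta^*)\lesssim\|h\|+\min\{D/\|\delta\|,\sqrt D\}$.
\end{lemma}

\begin{proof}
For any vectors $u,v$,
\begin{equation}\label{eq:uv}
\|uv^\top+vu^\top\|_F^2=2\|u\|^2\|v\|^2+2\ip uv^2\ge2\|u\|^2\|v\|^2 .
\end{equation}
Let $d=\delta/2$. Since $g^*g^{*\top}-K^*=dd^\top$, we have the identity
\[
\hat J-dd^\top=hh^\top-\tfrac12(Z_1+Z_2).
\]
The vector $\hat d$ minimizes
$\|\hat J-zz^\top\|_F^2=\|\hat J\|_F^2-2z^\top\hat Jz+\|z\|^4$ over $z$. Hence
\[
\|\hat d\hat d^\top-dd^\top\|_F\le2\|\hat J-dd^\top\|_F\le2(D+\|h\|^2).
\]
Choose the sign of $\hat d$ so that $\ip{\hat d}{d}\ge0$, and put $u=\hat d-d$,
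$v=\hat d+d$. Then $\|v\|\ge\max\{\|u\|,\|d\|\}$ and
$uv^\top+vu^\top=2(\hat d\hat d^\top-dd^\top)$. By~\eqref{eq:uv},
\[
\|u\|\max\{\|u\|,\|d\|\}\le3(D+\|h\|^2).
\]
If $D\le\|h\|^2$, this gives $\|u\|\lesssim\|h\|$. Otherwise it gives
$\|u\|\lesssim\min\{D/\|\delta\|,\sqrt D\}$. Finally,
$\rho(\hat\theta,\theta^*)\le2\|h\|+2\|u\|$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:2}.}
Lemma~\ref{lem:geom}(a) gives $\|h\|\lesssim D/\|\delta\|$. Therefore
$\rho(\hat\theta,\theta^*)\lesssim D/\|\delta\|\lesssim\eta/(n\|\delta\|)$.\qed

\paragraph{Proof of Theorem~\ref{thm:4}.}
Here $D\le2F\lesssim\sigma(\gamma+\sigma)\tau$, $\|h\|\lesssim\sigma\tau$ and
$\|\delta\|\gtrsim\gamma$. If $\gamma\ge\sigma$, then
$D/\|\delta\|\lesssim\sigma\tau$. If $\gamma<\sigma$, then $D\lesssim\sigma^2\tau$.
In both cases Lemma~\ref{lem:round} gives
$\rho(\hat\theta,\theta^*)\lesssim R(\gamma,\tau)$.\qed

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

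Assume~\eqref{eq:X} and the conclusion of Lemma~\ref{lem:curv} with $\sigma=0$.
Neither event involves $e$.

\paragraph{Step (1): Feasibility.}
The hypothesis gives $\|e\|\le c_1\sqrt{2n}\,\|\delta\|$. By~\eqref{eq:res},
\[
\sum_i|r_i(K^*,g^*)|\le\|e\|^2+\|e\|\|X\delta\|\le C\sqrt n\,\|e\|\|\delta\|\le\eta .
\]
Thus $(K^*,g^*)$ is feasible. It follows that $\sum_i|\Delta_i|\le2\eta$ and
$\|\hat K\|_*\le\|K^*\|_*$, so $N\le4F$ by Lemma~\ref{lem:geom}(b).

\paragraph{Step (2): Curvature.}
By Lemma~\ref{lem:curv}, \eqref{eq:Delta} and Lemma~\ref{lem:geom}(a),
\[
nD\lesssim\sum_b\sum_{i\in\I_b}|x_i^\top Z_bx_i|\le2\eta+2\|e\|\|Xh\|
\lesssim\eta+c_1n\|\delta\|\|h\|\lesssim\eta+c_1nD .
\]

\paragraph{Step (3): Error bounds.}
The implied constants do not depend on $c_1$. For small $c_1$ we obtain
$D\lesssim\eta/n$, and then $F\le9D/\sqrt\alpha\lesssim\eta/(\sqrt\alpha\,n)$.\qed

\section{Proof of Theorem \ref{thm:3}}\label{app:3}

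\paragraph{Step (1): Optimality.}
Let $\nu=\sigma(\gamma+\sigma)$ and
\[
w_i=r_i(K^*,g^*)-\sigma^2=\sigma^2(\zeta_i^2-1)+\sigma s_i\zeta_i\ip{x_i}{\delta},
\qquad M_b=\sum_{i\in\I_b}w_i\xi_i\xi_i^\top .
\]
We claim that with probability at least $1-5n^{-10}$, for all $(H,h)$,
\begin{equation}\label{eq:noise}
\Big|\sum_iw_i\Delta_i\Big|=\Big|\sum_b\ip{M_b}{W_b}\Big|\le C\nu n\tau_nN
\le\lambda N/4 .
\end{equation}
This is trivial if $\sigma=0$, so let $\sigma>0$.

Consider first the means. We have $\E[w_ix_ix_i^\top]=0$ and
$\E[w_i\zeta_ix_i]=\sigma s_i\delta$, and the last diagonal entry of $W_b$ is zero.
Hence
\[
\Big|\sum_b\ip{\E M_b}{W_b}\Big|=2\sigma^2|n_1-n_2|\,|\ip\delta h|
\le2\nu|n_1-n_2|N .
\]
Next consider the fluctuations. Since $\PP(|w_i|>\nu s)\le Ce^{-cs}$, some
$B\asymp\log n$ has $\PP(|w_i|>\nu B)\le n^{-11}$. Put
$a_i=(w_i/\nu)\mathbf 1\{|w_i|\le\nu B\}$, so that $\E a_i^4\lesssim1$. With
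probability at least $1-n^{-10}$, $w_i=\nu a_i$ for all $i$. By Cauchy--Schwarz,
for every unit $v$,
\[
\big|\E(w_i-\nu a_i)\ip{\xi_i}{v}^2\big|
\le\big(\E w_i^2\ip{\xi_i}{v}^4\big)^{1/2}n^{-11/2}\lesssim\nu/n ,
\]
so truncation moves $\E M_b$ by $O(\nu)$ in operator norm. Lemma~\ref{lem:cov} with
$t=q$ now gives $\|M_b-\E M_b\|\lesssim\nu(\sqrt{nq}+q\log n)$ for both $b$, with the
claimed probability. Since $\|W_b\|_*\le2N$, this proves~\eqref{eq:noise}.

A minimizer satisfies
$\sum_i(w_i+\Delta_i)^2+\lambda\|\hat K\|_*\le\sum_iw_i^2+\lambda\|K^*\|_*$.
By~\eqref{eq:noise} and Lemma~\ref{lem:geom}(b),
\begin{equation}\label{eq:basic}
\sum_i\Delta_i^2\le\lambda N/2+\lambda(4F-N)=\lambda(4F-N/2).
\end{equation}
In particular $N\le8F$.

\paragraph{Step (2): Curvature.}
On the event of Lemma~\ref{lem:curv}, Cauchy--Schwarz and Lemma~\ref{lem:geom}(a)
give
\[
\sum_i\Delta_i^2\ge\frac1n\Big(\sum_i|\Delta_i|\Big)^2\gtrsim nD^2\gtrsim nF^2 .
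\]

\paragraph{Step (3): Error bounds.}
Together with~\eqref{eq:basic} this yields $nF^2\lesssim\lambda F$, so
$F\lesssim\lambda/n$.\qed

\section{Proof of Theorem \ref{thm:5}}

The bound~\eqref{eq:X} fails with probability at most $2e^{-11n}\le n^{-10}$.
Suppose it holds. Fix a unit vector $v$, and put $r=\epsilon/(C\sqrt n)$ and
$\theta_t=(tv,-tv)$. The pairs $\theta_{\ug}$ and $\theta_{\ug+r}$ lie in
$\Theta(\ug)$ at distance $2r$. The second with zero noise produces the same data as
the first with noise $e_i=rs_i\ip{x_i}{v}$, and $\|e\|\le\epsilon$. By the triangle
inequality, any estimator has error at least $r$ in one of the two cases.\qed

\section{Proof of Theorem \ref{thm:6}}

\begin{lemma}\label{lem:kl}
Let $\mathbb Q_u=\frac12\mathcal N(u,1)+\frac12\mathcal N(-u,1)$. For $u,v\ge0$,
\[
\KL(\mathbb Q_u\|\mathbb Q_v)\le\tfrac12\min\{(u-v)^2,\ (u^2-v^2)^2\}.
\]
\end{lemma}

\begin{proof}
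The first bound follows from joint convexity of the divergence. For the second, let
$\omega\sim\mathcal N(0,1)$ and $G(s,t)=\E\log\cosh(t(s+\omega))$. The density of
$\mathbb Q_u$ relative to $\mathcal N(0,1)$ is $e^{-u^2/2}\cosh(uy)$, which is even
in $y$. Therefore
\begin{align*}
\KL(\mathbb Q_u\|\mathbb Q_v)+\KL(\mathbb Q_v\|\mathbb Q_u)
&=G(u,u)-G(u,v)-G(v,u)+G(v,v)\\
&=\int_v^u\!\!\int_v^u\partial_t\partial_sG\,ds\,dt .
\end{align*}
Here $\partial_t\partial_sG=\E\,\psi(ts+t\omega)$, where
$\psi(z)=\tanh z+z\sech^2z$. The function $\psi$ is bounded and odd, and
$\psi'(z)=2(1-z\tanh z)\sech^2z\le2$. So for $s,t\ge0$,
\[
\partial_t\partial_sG=\E[\psi(ts+t\omega)-\psi(t\omega)]\le2st .
\]
The double integral is thus at most $(u^2-v^2)^2/2$.
\end{proof}

Let $\sigma>0$, $\tau=\sqrt{p/n}$ and, for a small constant $0<c_2\le1$,
\[
r=c_2\max\big\{\sigma\tau,\ \min\{\sigma^2\tau/\ug,\ \sigma\sqrt\tau\}\big\}
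\ge\tfrac12c_2R(\ug,\tau).
\]
Take a ball of radius $r$ in $\R^p$ whose center has norm $\ug/2+2r$. Choose in it a
maximal set of points with mutual distances greater than $r/2$. The balls of radius
$r/2$ around these points cover it, so there are at least $2^p$ points. Each point
$\beta$ gives a pair $(\beta,-\beta)\in\Theta(\ug)$, and distinct points satisfy
\[
r/2<\|\beta-\beta'\|\le2r\le\|\beta+\beta'\|\le\ug+6r .
\]
Hence the pairs are more than $r$ apart in $\rho$.

Let $\PP_\beta$ be the law of the data under $(\beta,-\beta)$. Given $x_i$, the
variable $y_i/\sigma$ has law $\mathbb Q_u$ with $u=|\ip{x_i}{\beta}|/\sigma$. By
Cauchy--Schwarz,
\[
\E\ip{x_i}{\beta-\beta'}^2\ip{x_i}{\beta+\beta'}^2
\le3\|\beta-\beta'\|^2\|\beta+\beta'\|^2 ,
\]
so Lemma~\ref{lem:kl} gives
\[
\KL(\PP_\beta\|\PP_{\beta'})
\le n\min\Big\{\frac{2r^2}{\sigma^2},\ \frac{6r^2(\ug+6r)^2}{\sigma^4}\Big\}.
\]
If $r=c_2\sigma\tau$, the first entry bounds this by $2c_2^2p$. Otherwise
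$r(\ug+6r)\le7c_2\sigma^2\tau$, and the second bounds it by $294c_2^2p$. Choose $c_2$
so that both are at most $(p\log2)/4$. As $p\ge4$, Fano's inequality shows that every
test errs with probability at least $1/2$ under some $\PP_\beta$. Apply this to the
test that selects the pair nearest to $\hat\theta$. When it errs,
$\rho(\hat\theta,\theta^*)\ge r/2$. Thus $\E\rho(\hat\theta,\theta^*)\ge r/4$ for some
$\theta^*\in\Theta(\ug)$.\qed

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:geom}}

(a) Since $Z_2-Z_1=\delta h^\top+h\delta^\top$, inequality~\eqref{eq:uv} gives
$2D\ge\sqrt2\,\|\delta\|\|h\|\ge\sqrt\alpha\,\gamma\|h\|$. Also $\sigma\|h\|\le D$ and
$\|H\|_F\le D+2\gamma\|h\|$. Hence $F\le2D+3\gamma\|h\|\le9D/\sqrt\alpha$, using
$\alpha\le2$. The last two bounds follow from the triangle inequality.

(b) Let $P$ be the orthogonal projection onto $\{\beta_1^*,\beta_2^*\}^\perp$, and let
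$H_0=H-PHP$. Then $\|K^*+PHP\|_*=\|K^*\|_*+\|PHP\|_*$. The matrix
$H_0=(I-P)H+PH(I-P)$ has rank at most $4$ and is orthogonal to $PHP$, so
$\|H_0\|_*\le2\|H_0\|_F\le2\|H\|_F$. Consequently
\[
\|K^*\|_*-\|K^*+H\|_*\le\|H_0\|_*-\|PHP\|_*\le2\|H_0\|_*-\|H\|_*\le4\|H\|_F-\|H\|_* ,
\]
and the right side is at most $4F-N$.\qed

\subsection{Proof of Lemma \ref{lem:cov}}

Fix a unit vector $v$ and let $U_i=a_i\ip{\xi_i}{v}^2$. For $k\ge2$, Cauchy--Schwarz
gives
\[
\E|U_i|^k\le B^{k-2}(\E a_i^4)^{1/2}\big(\E\ip{\xi_i}{v}^{4k}\big)^{1/2}
\le k!\,C^kB^{k-2}.
\]
By Bernstein's inequality, $|v^\top(M-\E M)v|\lesssim\sqrt{nt}+Bt$ except with
probability $2e^{-6t}$. A union bound over a net of at most $9^{p+1}\le e^{5t}$
vectors finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:curv}}

Let $L=144/\sqrt\alpha$. Let $\mathcal S$ be the set of symmetric
$(p+1)\times(p+1)$ matrices $W$ with last diagonal entry zero, $\|W\|_F=1$ and
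$\|W\|_*\le L$. If $N\le8F$, then $\|W_b\|_*\le16F\le LD$ by Lemma~\ref{lem:geom}(a).
So either $D=0$, or $W_b/D\in\mathcal S$ for some $b$. Write
$Q_i=\xi_i^\top W\xi_i$ and $\phi(z)=\min\{|z|,1\}$. It suffices to show, for each $b$,
that
\begin{equation}\label{eq:sb}
\inf_{W\in\mathcal S}\sum_{i\in\I_b}\phi(Q_i)\gtrsim n_b
\qquad\text{with probability at least }1-e^{-cn_b}.
\end{equation}

Fix $W\in\mathcal S$. The coordinates of $\xi_i$ are independent and $\zeta_i^2$ does
not occur in $Q_i$, so
\[
\E Q_i^2=(\tr W)^2+(\mu-1)\sum_jW_{jj}^2+2\sum_{j\ne k}W_{jk}^2\gtrsim1+(\tr W)^2 .
\]
The Hanson--Wright inequality gives
$\E Q_i^4\lesssim1+(\tr W)^4\lesssim(\E Q_i^2)^2$. By Paley--Zygmund,
$\E\phi(Q_i)\ge c_0$ for a constant $c_0>0$.

Now let $\Phi=\sup_{W\in\mathcal S}\sum_{i\in\I_b}[\E\phi(Q_i)-\phi(Q_i)]$. With
independent uniform signs $a_i$, symmetrization and contraction give
\[
\E\Phi\le2\,\E\sup_{W\in\mathcal S}\sum_{i\in\I_b}a_iQ_i
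\le2L\,\E\Big\|\sum_{i\in\I_b}a_i\xi_i\xi_i^\top\Big\|\lesssim L\sqrt{np},
\]
where the last step integrates the tail bound of Lemma~\ref{lem:cov}. Since
$n_b\asymp n\ge Cp/\alpha$, we get $\E\Phi\le c_0n_b/4$. By bounded differences,
$\Phi\le c_0n_b/2$ with probability at least $1-e^{-c_0^2n_b/8}$. On that event the
infimum in~\eqref{eq:sb} is at least $c_0n_b/2$.\qed

\begin{thebibliography}{99}\small

\bibitem{ASW} M.~Azizyan, A.~Singh and L.~Wasserman. Minimax theory for
high-dimensional Gaussian mixtures with sparse mean separation. \emph{NIPS}, 2013.
arXiv:1306.2035.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{CYC} Y.~Chen, X.~Yi and C.~Caramanis. A convex formulation for mixed
regression with two components: minimax optimal rates. \emph{COLT}, PMLR
35:560--604, 2014. arXiv:1312.7006.

\bibitem{CYC2} Y.~Chen, X.~Yi and C.~Caramanis. Convex and nonconvex formulations
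for mixed regression with two components: minimax optimal rates. \emph{IEEE Trans.
Inform. Theory} 64, 2018.

\bibitem{EM} Y.~C. Eldar and S.~Mendelson. Phase retrieval: stability and recovery
guarantees. \emph{Appl. Comput. Harmon. Anal.} 36, 2014. arXiv:1211.0872.

\bibitem{HJ} P.~Hand and B.~Joshi. A convex program for mixed linear regression with
a recovery guarantee for well-separated data. arXiv:1612.06067.

\bibitem{HL} G.~Huang and S.~Li. Low-rank matrix recovery via heavy-tailed quadratic
sampling. arXiv:2607.08671.

\bibitem{HLN} G.~Huang, S.~Li and D.~Needell. Stable phase retrieval: optimal rates
in Poisson and heavy-tailed models. arXiv:2510.00551.

\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value
of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.

\bibitem{KS} F.~Krahmer and D.~St\"oger. Complex phase retrieval from subgaussian
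measurements. \emph{J. Fourier Anal. Appl.} 26, 2020. arXiv:1906.08385.

\bibitem{KRT} R.~Kueng, H.~Rauhut and U.~Terstiege. Low rank matrix recovery from
rank one measurements. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.

\bibitem{KHC} J.~Kwon, N.~Ho and C.~Caramanis. On the minimax optimality of the EM
algorithm for learning two-component mixed linear regression. \emph{AISTATS}, PMLR
130:1405--1413, 2021.

\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.

\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu. A unified
framework for high-dimensional analysis of $M$-estimators with decomposable
regularizers. \emph{Statist. Sci.} 27, 2012.

\bibitem{RFP} B.~Recht, M.~Fazel and P.~A. Parrilo. Guaranteed minimum-rank solutions
of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52, 2010.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian
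concentration. \emph{Electron. Commun. Probab.} 18, 2013.

\bibitem{Tro} J.~A. Tropp. Convex recovery of a structured signal from independent
random linear measurements. In \emph{Sampling Theory, a Renaissance}, Birkh\"auser,
2015. arXiv:1405.1102.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.

\bibitem{WZ} Y.~Wu and H.~H. Zhou. Randomly initialized EM algorithm for
two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations.
\emph{Math. Stat. Learn.} 4, 2021.

\bibitem{Yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le
Cam}, Springer, 1997.

\end{thebibliography}
\end{document}
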